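# Gene-specific variance estimation in the analysis of microarray data: the value of knowing the variance function

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how much exact knowledge of the variance-mean function $g$ can improve the estimation of the variances of individual genes. We assume normal errors, a fixed number $m\ge2$ of replicates on each of $n$ independent genes, bounded means, and variances bounded away from zero and infinity. With no mean-variance relationship assumed, the minimax regret under squared error has exact order $(\log n)^2/(n\log\log n)$. If $g$ is known, analytic and nonconstant, the order falls to $(\log n)/n$. However, for almost every $g$ drawn from a smoothing spline prior the order does not fall at all, even when $g$ is known and the density of the means is known to be nearly uniform. The same is true of an explicit increasing, infinitely differentiable function. On the Gevrey scale of smoothness, knowing $g$ always lowers the order below index two and need not do so above index two.

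**Some key words:** Empirical Bayes; Heteroscedasticity; Measurement error; Microarray; Minimax lower bound; Regret; Variance function estimation.

## 1. Introduction

A microarray experiment has too few replicates for the sample variance of a gene to be trusted. One remedy is to treat the variance as a function of the mean expression level. Carroll & Wang (2008) observed that fitting this function is a measurement error problem, and developed simulation-extrapolation estimators that require no parametric form. Wang et al. (2009) treated parametric forms. A second remedy is to pool information without assuming a mean-variance relationship (Smyth, 2004; Tong & Wang, 2007). Carroll & Wang (2008, §6) left the comparison of the two approaches as a topic for research.

No improvement in the estimation of the variance function can do better than to reveal it. We therefore compare a statistician who is given the function with one who is not even told that it exists. The first must learn a distribution on a known curve, and the second a distribution on a rectangle. Our main finding is that, for a typical nonparametric curve, their minimax regrets have the same order, including the iterated logarithm.

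The closest earlier work is in empirical Bayes theory. Kwon & Zhao (2023) and Ignatiadis & Sen (2025) studied nonparametric priors for the variances alone, the latter obtaining rates that are parametric up to logarithmic factors. Gu & Koenker (2017) and Zhao & Sugasawa (2026) allowed a joint prior for means and variances, and Nandy et al. (2026) analysed tests that use a fitted trend. Bounds that hold only up to logarithmic factors cannot settle our comparison, and we know of no earlier exact order for either of the two problems. Our upper bounds pass through Hellinger distance, as in Jiang & Zhang (2009), and use local entropy, as in Jia et al. (2023). Our lower bounds follow the prior-perturbation scheme of Polyanskiy & Wu (2021). The main new step is to show that a single curve carries as many perturbations, in order, as the whole rectangle.

The model is

$$Y_{i,j}=X_i+V_i^{1/2}\varepsilon_{i,j},\qquad i=0,\dots,n;\quad j=1,\dots,m. \tag{1}$$

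The pairs $(X_i,V_i)$ are independent with a common law $G$ on $\Theta=[0,1]\times[a,b]$. The errors are independent $N(0,1)$ variables, independent of these pairs. Throughout, $m\ge2$ and $0<a<b$ are fixed and known. The model of Carroll & Wang (2008) has $V_i=g(X_i)$. The genes are exchangeable, so it suffices to consider the estimation of $V_0$.

## 2. Regret with and without a variance function

### 2.1. The benchmark

Let $Y_i$ be the vector of replicates for gene $i$. If $G$ were known, the best estimator of $V_0$ would be $\delta_G(Y_0)=E_G(V_0\mid Y_0)$. The regret of an estimator $\hat V$ based on $Y_0,\dots,Y_n$ is

$$E_G(\hat V-V_0)^2-E_G\{\delta_G(Y_0)-V_0\}^2=E_G\{\hat V-\delta_G(Y_0)\}^2 .$$

Let $R_n(\mathcal G)$ be the infimum over estimators of the supremum of the regret over $G\in\mathcal G$. For a continuous function $g:[0,1]\to[a,b]$, we consider three nested classes:

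- $\mathcal G_{\rm all}$, all laws on $\Theta$;
- $\mathcal G(g)$, all laws of $(X,g(X))$;
- $\mathcal U_n(g)$, the members of $\mathcal G(g)$ for which $X$ has a density satisfying $|f_X-1|\le n^{-1/8}$.

In the last two classes the estimator may use $g$. Put

$$\rho_n=\frac{(\log n)^2}{n\log\log n}.$$

The symbol $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity for all large $n$.

**Remark 1.** The variance function cannot simply be evaluated at the sample mean. Unless $V$ is degenerate, $\delta_G$ is strictly increasing in the sample variance. Hence $\hat g(\bar Y_0)$ has regret at least $E\,{\rm var}\{\delta_G(Y_0)\mid\bar Y_0\}>0$, whether $\hat g$ is fitted to the other genes or equals $g$.

### 2.2. When no relationship is assumed

**Theorem 1.** *In model (1), $R_n(\mathcal G_{\rm all})\asymp\rho_n$.*

The upper bound is attained by $\delta_{\hat G}(Y_0)$, where $\hat G$ is a Le Cam–Birgé estimator computed from the other genes. If a relationship $V=g(X)$ does hold, this estimator comes within $O(\rho_n)$ of an oracle who knows both $g$ and the law of $X$.

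### 2.3. Analytic and parametric variance functions

We say that $g$ has Gevrey index $\sigma\ge1$ if, for some $A$, $\sup|g^{(r)}|\le A^{r+1}(r!)^\sigma$ for every $r\ge0$. Index one means that $g$ is analytic on $[0,1]$.

**Theorem 2.** *Let $g:[0,1]\to[a,b]$ be continuous.*

(i) *If $g$ has Gevrey index $\sigma$, then $R_n\{\mathcal G(g)\}=O\{(\log n)^\sigma/n\}$.*

(ii) *If $g$ is not constant, then $R_n\{\mathcal G(g)\}\ge c(\log n)/n$ for some $c>0$ and all large $n$.*

(iii) *Fix $q\ge1$, and let $\mathcal G$ be the union of $\mathcal G(g)$ over all polynomials $g:[0,1]\to[a,b]$ of degree at most $q$. Then $R_n(\mathcal G)\asymp(\log n)/n$.*

Thus knowledge of a nonconstant $g$ gains at most a factor of order $\log n/\log\log n$, and every nonconstant analytic $g$ gains this much. Part (iii) shows that the quadratic model of Rocke & Durbin (2001) gives the full gain even when its coefficients are unknown.

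**Remark 2.** Requiring $X$ to have a density does not change $R_n\{\mathcal G(g)\}$. Such laws are weakly dense in $\mathcal G(g)$, and for fixed $n$ the regret of an estimator with values in $[a,b]$ is weakly continuous in $G$.

## 3. Lower bounds for nonparametric variance functions

### 3.1. Typical functions

We describe a typical function by drawing it at random. Once drawn, it is held fixed and revealed to the statistician.

**Condition 1.** The random function $g$ has Hölder continuous paths, of any positive exponent. There is a constant $\kappa$ with the following property. Whenever $0<\eta\le1/2$ and $x_1,\dots,x_N\in[\eta,1]$ are at least $\eta$ apart, the vector $(g(x_1),\dots,g(x_N))$ has a density bounded by $\eta^{-\kappa N}$ on $[a,b]^N$.

**Theorem 3.** *Under Condition 1, for almost every path $g$ with values in $[a,b]$,*

$$R_n\{\mathcal U_n(g)\}\asymp R_n\{\mathcal G(g)\}\asymp R_n(\mathcal G_{\rm all})\asymp\rho_n. \tag{2}$$

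*The constants in the lower bounds may depend on the path.*

For example, let $W$ be Brownian motion integrated $r\ge0$ times, which is the process underlying smoothing splines (Wahba, 1978). Given the past up to $x-\eta$, the variable $W(x)$ is normal with variance $\eta^{2r+1}/\{(2r+1)(r!)^2\}$. Multiplying conditional densities shows that $g_0+\epsilon W$ and $g_0\exp(\epsilon W)$ satisfy Condition 1, for any $\epsilon>0$ and any positive Hölder function $g_0$. These paths have $r$ continuous derivatives, and $r$ is arbitrary. For such functions, the estimator of Theorem 1 is rate-optimal even among estimators that know $g$.

**Remark 3.** The reason for (2) is a count of moments. The data carry usable information about $E(X^iV^j)$ for $j$ up to order $\log n$ and $i$ up to order $\log n/\log\log n$. On an analytic curve, the functions $x^ig(x)^j$ lie extremely close to a space of dimension $O(\log n)$. On a typical curve, at least half of the directions among them remain distinguishable at the precision of the data. Each such direction costs order $1/n$.

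### 3.2. An infinitely differentiable example

Let $M\ge3$ be an integer and put $B=4M$. Let $\chi$ be a function of period one and Gevrey index $\sigma'>1$ such that

$$\chi(x)=\zeta\quad\text{for}\quad 2(M\xi+\zeta)\le Bx\le2(M\xi+\zeta)+1\qquad(\xi=0,1;\ \zeta=0,\dots,M-1).$$

Such a function exists because the intervals are disjoint and every Gevrey class of index above one contains cut-off functions. Define

$$\gamma(x)=\sum_{l\ge1}\omega_l\,\chi(B^{l-1}x),\qquad \omega_l=(2M)^{-l}\exp\{-(M-1)^l\}.$$

**Theorem 4.** *Given $\sigma>2$, choose $M$ and $\sigma'$ so that $\sigma'+\log(4M)/\log(M-1)\le\sigma$. Let $g_0$ be a polynomial, let $\epsilon>0$, and suppose that $g=g_0+\epsilon\gamma$ maps $[0,1]$ into $[a,b]$. Then $g$ has Gevrey index $\sigma$ and (2) holds.*

If $g_0'$ and $g_0''$ are positive on $[0,1]$ and $\epsilon$ is small, then $g$ is increasing and convex. The gain from a quadratic model can therefore be removed by a perturbation that preserves its shape and is arbitrarily small in any given number of derivatives. By Theorem 2(i), there is no such example of Gevrey index below two.

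## 4. Discussion

The theorems concern the value of knowing a relationship in advance. A relationship that is present in the data can reduce the oracle's error considerably, and the estimator of Theorem 1 inherits that reduction. For the functions in §3, no estimator of $g$, however accurate, can further lower the order of the worst-case regret.

The results are asymptotic, and the constants depend on $g$. At realistic sample sizes, a function very close to a quadratic may behave like one. The Le Cam–Birgé estimator is a theoretical device, and we have not shown that nonparametric maximum likelihood attains the same order. We have not settled Gevrey index exactly two, or whether Theorem 2(i) is sharp for $1<\sigma<2$. Nonnormal errors, variances that approach zero and growing $m$ are not covered.

## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

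Carroll, R. J. & Wang, Y. (2008). Nonparametric variance estimation in the analysis of microarray data: a measurement error approach. *Biometrika* **95**, 437–49.

Coman, D., Levenberg, N. & Poletsky, E. A. (2005). Quasianalyticity and pluripolarity. *J. Am. Math. Soc.* **18**, 239–52.

Diederich, K. & Fornæss, J. E. (1982). A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.* **49**, 931–6.

Efron, B. & Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18**, 38–62.

Gu, J. & Koenker, R. (2017). Unobserved heterogeneity in income dynamics: an empirical Bayes perspective. *J. Bus. Econ. Statist.* **35**, 1–16.

Ignatiadis, N. & Sen, B. (2025). Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. *Ann. Statist.* **53**, 1–36.

Jia, Z., Polyanskiy, Y. & Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. In *Proc. 36th Conf. Learning Theory*.

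Jiang, W. & Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647–84.

Kwon, Y. & Zhao, Z. (2023). On F-modelling-based empirical Bayes estimation of variances. *Biometrika* **110**, 69–81.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

Nandy, S., Ling, W. & Ignatiadis, N. (2026). How does limma-trend work? An empirical partially Bayes perspective. arXiv:2605.21304.

Polyanskiy, Y. & Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Rocke, D. M. & Durbin, B. (2001). A model for measurement error for gene expression arrays. *J. Comp. Biol.* **8**, 557–69.

Smyth, G. K. (2004). Linear models and empirical Bayes methods for assessing differential expression in microarray experiments. *Statist. Appl. Genet. Mol. Biol.* **3**, Article 3.

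Tong, T. & Wang, Y. (2007). Optimal shrinkage estimation of variances with applications to microarray data analysis. *J. Am. Statist. Assoc.* **102**, 113–22.

Wahba, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *J. R. Statist. Soc.* B **40**, 364–72.

Wang, Y., Ma, Y. & Carroll, R. J. (2009). Variance estimation in the analysis of microarray data. *J. R. Statist. Soc.* B **71**, 425–45.

Zhao, Z. & Sugasawa, S. (2026). Nonparametric f-modeling for empirical Bayes inference with unequal and unknown variances. arXiv:2604.21865.

## Appendix: Proofs

### Notation

Write $L=\log n$ and take $n$ large. The positive constants $c$ and $C$ may change from line to line. They may depend on $m,a,b$ and on $g$ or its law, but not on $n$, on $G$ or on the degree $J$ used below.

For one gene, $z=m^{1/2}\bar y$ and $s=\frac12\sum_j(y_j-\bar y)^2$ are sufficient. Put $\alpha=(m-3)/2>-1$. Given $(X,V)=(x,v)$, these statistics are independent, with joint density

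$$p_{x,v}(z,s)=v^{-m/2}\exp\{-(z-m^{1/2}x)^2/(2v)-s/v\}$$

with respect to $d\lambda=\{(2\pi)^{1/2}\Gamma(\alpha+1)\}^{-1}s^\alpha\,dz\,ds$. Let $f_G=\int p_{x,v}\,dG$ and $Tu(z,s)=\int_s^\infty u(z,t)\,dt$. Then $Tp_{x,v}=vp_{x,v}$, and

$$\delta_G=\frac{Tf_G}{f_G},\qquad e^{-t/a}\le\frac{f_G(z,s+t)}{f_G(z,s)}\le e^{-t/b}\quad(t\ge0). \tag{A1}$$

Write $\|u\|_f^2=\int u^2f^{-1}d\lambda$ and $H^2(f,f')=\int(f^{1/2}-f'^{1/2})^2d\lambda$.

### Two weighted inequalities

Both inequalities are of Hardy type. The second is related to the hazard rate identity of Efron & Johnstone (1990).

**Lemma A1.** *Let $f=f_G$, and let $u=\int p_{x,v}\,h\,dG$ with $h$ bounded. Then*

$$\|Tu\|_f\le C\|u\|_f, \tag{A2}$$

$$E_G\,{\rm var}_G(u/f\mid z)\le C\|Tu-\delta_Gu\|_f^2. \tag{A3}$$

*Proof.* Fix $z$ and omit it from the notation. By (A1) and the Cauchy–Schwarz inequality,

$$\{Tu(s)\}^2\le2bf(s)^{1/2}\int_s^\infty u^2f^{-1/2}dt.$$

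Multiply by $s^\alpha/f(s)$, integrate, and change the order of integration. Since $\int_0^te^{-(t-s)/(2b)}s^\alpha ds\le Ct^\alpha$, this gives (A2).

For (A3), put $A=Tu/Tf$ and $D=(Tu-\delta_Gu)/f$. Direct calculation gives

$$A-u/f=D/\delta_G,\qquad A'=D/\delta_G^2.$$

As $a\le\delta_G\le b$, it suffices to prove that

$$\int_0^\infty\{A(s)-A(1)\}^2fs^\alpha ds\le C\int_0^\infty A'^2fs^\alpha ds.$$

For $s\ge1$, the Cauchy–Schwarz inequality gives $\{A(s)-A(1)\}^2\le2bf(s)^{-1/2}\int_1^sA'^2f^{1/2}dt$. Integrate against $fs^\alpha$, and use $\int_t^\infty f^{1/2}s^\alpha ds\le Cf(t)^{1/2}t^\alpha$ for $t\ge1$. On $[0,1]$, $f$ is within a constant factor of $f(1)$, and Hardy's inequality gives

$$\int_0^1\{A(s)-A(1)\}^2s^\alpha ds\le4(\alpha+1)^{-2}\int_0^1A'^2s^{\alpha+2}ds.$$

Adding the two parts and integrating over $z$ proves (A3). ∎

### Upper bounds in Theorems 1 and 2

Say that $K\subset\Theta$ has rank at most $d$ if there are bounded measurable functions $c_1,\dots,c_d$ on $K$, and $\phi_1,\dots,\phi_d\in L^1(\lambda)$, such that

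$$\sup_{(x,v)\in K}\Big\|p_{x,v}-\sum_lc_l(x,v)\phi_l\Big\|_1\le n^{-2}/2.$$

**Lemma A2.** *Let $K_1,\dots,K_P$ have rank at most $d$, where $d\ge1$. Suppose that each $G\in\mathcal G$ satisfies $\|f_G-f_{G'}\|_1\le n^{-2}$ for some law $G'$ on one of these sets. Then $R_n(\mathcal G)\le C(d+\log P)/n$.*

*Proof.* For any laws $G$ and $G'$, put $f=(f_G+f_{G'})/2$ and $u=f_G-f_{G'}$. Then

$$(\delta_G-\delta_{G'})f=Tu-\tfrac12(\delta_G+\delta_{G'})u.$$

Also $f_G\le2f$ and $\|u\|_f^2\le4H^2(f_G,f_{G'})$. Hence (A2) gives

$$\int(\delta_G-\delta_{G'})^2f_G\,d\lambda\le CH^2(f_G,f_{G'}). \tag{A4}$$

We use the following theorem of Le Cam (1973) and Birgé (1983). Let $\mathcal F$ be a class of densities and let $D\ge1$. Suppose that, for every $r\ge n^{-1/2}$, each Hellinger ball of radius $r$ contains at most $e^D$ members of $\mathcal F$ that are pairwise more than $r/2$ apart. Then some estimator $\hat f\in\mathcal F$, based on $n$ independent observations, satisfies $\sup_{f\in\mathcal F}EH^2(\hat f,f)\le CD/n$. By (A4), it remains to verify the hypothesis for $\mathcal F=\{f_G:G\in\mathcal G\}$ with $D=C(d+\log P)$.

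Take $N$ such separated densities in a ball of radius $r$. Since $H^2\le\|\cdot\|_1$, each is within Hellinger distance $1/n$ of a mixture over one of the $K_l$. We thus obtain at least $N/P$ laws $G_i$ on a single set $K$ whose mixture densities are at least $r/3$ apart. They belong to the set $\mathcal B$ of laws on $K$ whose mixture densities are within $2r$ of the centre of the ball.

The set $\mathcal B$ is convex. So is its bounded image $\mathcal C\subset\mathbb R^d$ under $c(G)=(\int c_l\,dG)_{l\le d}$. With $\tau=1/2500$, consider the subsets

$$(1-\tau)c(G_i)+\tau\mathcal C\subset\mathcal C.$$

Suppose that two of them meet. Then, for some $G',G''\in\mathcal B$, the laws $(1-\tau)G_i+\tau G'$ and $(1-\tau)G_j+\tau G''$ have the same image, so their mixture densities are within Hellinger distance $1/n$. By convexity of $H^2$,

$$H(f_{G_i},f_{G_j})\le8r\tau^{1/2}+1/n<r/3,$$

which is a contradiction. The subsets are therefore disjoint. Comparing volumes in the affine hull of $\mathcal C$ gives $N/P\le\tau^{-d}$. ∎

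We now bound the ranks. The map $(x,v)\mapsto p_{x,v}\in L^1(\lambda)$ is holomorphic for $x\in\mathbb C$ and ${\rm Re}\,v>0$. When $v$ stays in a compact subset of this half-plane, $\|p_{x,v}\|_1\le C\exp(C|x|^2)$.

*The rectangle.* Expand about $(0,b)$. Cauchy's inequality, with radii $(i+1)^{1/2}$ and $b-a/2$, bounds the norm of the coefficient of $x^i(v-b)^j$ by

$$C^{i+1}(i+1)^{-i/2}(b-a/2)^{-j}.$$

On $\Theta$ we have $|x|\le1$ and $|v-b|\le b-a$. It therefore suffices to keep the terms with $i\le CL/\log L$ and $j\le CL$. Thus $\Theta$ has rank $O(L^2/\log L)$, and Lemma A2 gives the upper bound in Theorem 1.

*A Gevrey graph.* Put $r=\lceil3L\rceil$ and divide $[0,1]$ into $\lceil1/\ell\rceil$ equal intervals, where $\ell=cr^{1-\sigma}$ and $c$ is small. On an interval with endpoint $x_0$, let $g_r$ be the Taylor polynomial of $g$ of degree $r-1$ at $x_0$. Then $|g-g_r|\le A(Ac)^r\le A3^{-r}$ on the interval. For complex $w$ with $|w-x_0|\le3\ell$,

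$$|g_r(w)-g(x_0)|\le A\sum_{j\ge1}(3Ac)^j\le a/2.$$

Hence $p_{w,g_r(w)}$ is holomorphic and bounded on that disc. Its Taylor polynomial of degree $r-1$ approximates $p_{x,g(x)}$ on the interval to within $C3^{-r}\le n^{-2}/2$. The graph of $g$ thus has rank at most $r\lceil1/\ell\rceil=O(L^\sigma)$, which proves Theorem 2(i).

*Polynomials.* The polynomials in Theorem 2(iii) have Gevrey index one with a common constant $A$. They admit a net of mesh $cn^{-2}$, in the uniform norm, with at most $n^C$ members. Since $v\mapsto p_{x,v}$ is Lipschitz in $L^1(\lambda)$, Lemma A2 applies with $d=O(L)$ and $\log P=O(L)$.

### Tools for the lower bounds

Fix a law $G_0$, with mixture density $f_0$ and Bayes rule $\delta_0$. Write $u_h=\int p_{x,v}\,h\,dG_0$ and $\|u\|=\|u\|_{f_0}$.

**Lemma A3.** *Let $\mathcal H$ be a linear space of bounded functions, of dimension $d$ with $3\le d\le L^2$. Suppose that, for a constant $c_0>0$ and all $h\in\mathcal H$,*

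$$\int h\,dG_0=0,\qquad\|h\|_\infty\le n^{1/4}\|u_h\|,\qquad\|Tu_h-\delta_0u_h\|\ge c_0\|u_h\|. \tag{A5}$$

*Then the minimax regret over the laws $(1+h)\,dG_0$, with $h\in\mathcal H$ and $\|h\|_\infty\le n^{-1/8}$, is at least $cd/n$.*

*Proof.* The map $h\mapsto\|u_h\|$ is a Euclidean norm on $\mathcal H$. Its ball of radius $r=(d/n)^{1/2}/4$ contains $2^d$ points at least $r/2$ apart, and all of them satisfy $\|h\|_\infty\le n^{-1/8}$. Let $f_h=f_0+u_h$ and $\delta_h$ be the corresponding densities and Bayes rules. Then $1/2\le f_h/f_0\le2$ and $|\delta_h-\delta_0|\le Cn^{-1/8}$.

For two of these points, put $w=u_h-u_{h'}$. By (A1),

$$(\delta_h-\delta_{h'})f_h=Tw-\delta_{h'}w.$$

By (A5), the right-hand side has norm at least $c_0\|w\|/2$. The Bayes rules are therefore at least $c_0r/8$ apart in $L^2(P_0)$, where $P_0$ is the law of $Y_0$ under $G_0$.

The Kullback–Leibler divergence of $n$ observations from $f_h$, relative to $f_0$, is at most $n\|u_h\|^2\le d/16$. By Fano's inequality, any rule that selects one of the $2^d$ points from $Y_1,\dots,Y_n$ has average error probability at least $1/2$. Viewed as a function of $Y_0$, any $\hat V$ is an estimator of $\delta_h$ based on $Y_1,\dots,Y_n$. Its regret is at least half of its mean squared $L^2(P_0)$ error, and so is at least $cr^2$ for some $h$. ∎

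For a large integer $J$, put $k=\lfloor J/\log J\rfloor$. Let $|Q|$ denote the largest absolute coefficient of a polynomial $Q$.

**Lemma A4.** *If $Q(x,v)$ has degree less than $k$ in $x$ and at most $J$ in $v$, then, for every $G_0$ and every bounded $h$,*

$$\Big|\int Qh\,dG_0\Big|\le e^{CJ}|Q|\,\|u_h\|.$$

*Proof.* The statistic $t_j=s^j\Gamma(\alpha+1)/\Gamma(\alpha+1+j)$ has mean $v^j$ and second moment at most $C^{j+1}$. By the Hermite identity for normal moments and the independence of $z$ and $s$, the statistic

$$m^{-i/2}\sum_{l\le i/2}\frac{i!\,(-1/2)^l}{l!\,(i-2l)!}\,z^{i-2l}\,t_{l+j}$$

has mean $x^iv^j$. For $i<k$ and $j\le J$, its second moment on $\Theta$ is at most $C^J(Ck)^{Ck}\le e^{CJ}$. Thus $Q$ has an unbiased estimator $\psi$ with $\int\psi^2f_0\,d\lambda\le e^{CJ}|Q|^2$. Now apply the Cauchy–Schwarz inequality to $\int Qh\,dG_0=\int\psi u_h\,d\lambda$. ∎

We also need an elementary fact. If $q_*$ is a nonzero coefficient of a univariate polynomial $q$ with complex roots $w_l$, then

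$$\left|\frac{q_*}{q(x)}\right|\le\prod_l\frac{1+|w_l|}{|x-w_l|}. \tag{A6}$$

Call a bounded random variable $Z$ *diffuse* if $\sup_{w\in\mathbb C}E\log^+(1/|Z-w|)<\infty$. For such a variable, (A6) implies that

$$E\log|q(Z)|\ge\log|q_*|-C\deg q, \tag{A7}$$

where $C$ depends only on that supremum and on a bound for $|Z|$.

Let $\mathcal Q_J$ be the space of polynomials of degree less than $k$ in $x$ and less than $J$ in $v$. Call $g$ *full* if there is a constant $C$ such that, for all large $J$,

$$\sup_{0\le x\le1}|Q(x,g(x))|\ge e^{-CJ}|Q| \tag{A8}$$

for every $Q$ in some subspace of $\mathcal Q_J$ of dimension at least $kJ/2$.

**Lemma A5.** *If $g:[0,1]\to[a,b]$ is Hölder continuous and full, then $R_n\{\mathcal U_n(g)\}\ge c\rho_n$.*

*Proof.* Let $G_0$ be the law of $(X,g(X))$ with $X$ uniform. For $Q$ in the subspace in (A8), put $h(x)=Q(x,g(x))$. The supremum and the Hölder constant of $h$ are at most $e^{CJ}|Q|$. Hence $|h|$ exceeds half the bound in (A8) on an interval of length $e^{-CJ}$. With Lemma A4, this gives

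$$e^{-CJ}|Q|^2\le\int h^2dG_0\le e^{CJ}|Q|\,\|u_h\|.$$

Therefore $\|h\|_\infty\le e^{C_1J}\|u_h\|$ for some $C_1\ge1$. Taking $J=\lfloor L/(4C_1)\rfloor$ gives the second condition in (A5).

To obtain the third condition, we make the perturbation almost invisible in the marginal law of $z$. Let

$$\tilde u_h(z)=\int(2\pi v)^{-1/2}\exp\{-(z-m^{1/2}x)^2/(2v)\}\,h\,dG_0,$$

and let $\tilde f_0$ be the marginal density of $z$ under $G_0$. Choose $z_0=CL^{1/2}$ so that $P_0(|z|>z_0)\le1/n$. On $[-z_0,z_0]$ we have $\tilde f_0\ge n^{-C}$. The function $\tilde u_h$ is entire, and is bounded by $n^C\|h\|_\infty$ on the complex disc $|z|\le2z_0$.

Impose the linear constraints that $\int h\,dG_0=0$ and that $\tilde u_h$ vanish to order $\lceil C_2L\rceil$ at the origin. By Schwarz's lemma, $|\tilde u_h|\le2^{-C_2L}n^C\|h\|_\infty$ on $[-z_0,z_0]$. On the rest of the real line, $|\tilde u_h|\le\|h\|_\infty\tilde f_0$. For a sufficiently large constant $C_2$, it follows that

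$$\int\tilde u_h^2/\tilde f_0\,dz\le2\|h\|_\infty^2/n\le\|u_h\|^2/2.$$

Consequently

$$E\,{\rm var}(u_h/f_0\mid z)=\|u_h\|^2-\int\tilde u_h^2/\tilde f_0\,dz\ge\|u_h\|^2/2,$$

and (A3) gives the third condition in (A5). The constrained space has dimension at least $kJ/2-O(L)\ge cL^2/\log L$. Lemma A3 completes the proof. ∎

In view of Lemma A5 and the upper bound in Theorem 1, (2) holds for every full Hölder function.

### Proof of Theorem 3

Put $N=kJ$, and take points $(x_{ij},v_{ij})$ indexed by $0\le i<k$ and $0\le j<J$. Let $\Delta(x,v)$ be the determinant of the $N\times N$ matrix with entry $x_{ij}^{i'}v_{ij}^{j'}$ in row $(i,j)$ and column $(i',j')$. It has degree less than $k$ in each $x_{ij}$. Up to sign, the coefficient of $\prod_{i,j}x_{ij}^i$ is the product of Vandermonde determinants

$$\Pi(v)=\prod_i\prod_{j<j'}(v_{ij'}-v_{ij}).$$

The integral $\int_0^1\{(1+|w|)/|x-w|\}^{1/2}dx$ is bounded uniformly in $w\in\mathbb C$. By (A6) and Hölder's inequality, $\int_0^1|q_*/q(x)|^{1/(2k)}dx\le C$ whenever $\deg q\le k$. Applying this to one variable at a time gives

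$$\int_{[0,1]^N}|\Pi(v)/\Delta(x,v)|^{1/(2k)}dx\le C^N \tag{A9}$$

for every $v$. Here the integrand is taken to be zero when $\Pi(v)=0$.

Fix a positive integer $\nu$ and put $\eta=J^{-\nu}$. Write $g(x)$ for the array with entries $g(x_{ij})$, and define

$$Z_J=\int|\Pi\{g(x)\}/\Delta\{x,g(x)\}|^{1/(2k)}dx.$$

The integral is over those $x\in[\eta,1]^N$ whose coordinates are at least $\eta$ apart and for which $g(x)\in[a,b]^N$. Condition 1, Tonelli's theorem and (A9) give

$$EZ_J\le\eta^{-\kappa N}C^N\le J^{C_\nu N}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely, for every $\nu$,

$$Z_J\le J^{(C_\nu+1)N}\quad\text{for all large }J. \tag{A10}$$

Condition 1 also implies that, almost surely, $g$ is not constant on $[1/4,3/4]$.

Fix a Hölder path with these two properties and with values in $[a,b]$. By the intermediate value theorem, there are points $t_0,\dots,t_{J-1}\in[1/4,3/4]$ at which the values $g(t_j)$ are equally spaced, with spacing $c_1/J$ for some $c_1>0$. Choose $\nu$ so large that, for all large $J$,

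$$|g(x)-g(t_j)|\le c_1/(4J)\quad\text{whenever }|x-t_j|\le2J\eta.$$

These neighbourhoods of the $t_j$ are then disjoint. Hence the box

$$t_j+2i\eta\le x_{ij}\le t_j+(2i+1)\eta\qquad(0\le i<k;\ 0\le j<J)$$

lies in the domain of integration of $Z_J$, and it has volume $\eta^N$. On this box, $|g(x_{ij})-g(x_{ij'})|\ge c_1|j-j'|/(2J)$. Since $j!/J^j\ge e^{-J}$, we obtain $|\Pi\{g(x)\}|\ge e^{-CJN}$. By (A10), the box contains a point at which

$$|\Delta\{x,g(x)\}|\ge e^{-CJN}J^{-CkN}\ge e^{-C'JN},$$

where the last step uses $k\log J\le J$.

At this point the matrix has norm at most $e^{CJ}$, and the product of its $N$ singular values is at least $e^{-C'JN}$. At least half of them are therefore at least $e^{-C''J}$. The matrix maps the coefficients of $Q\in\mathcal Q_J$ to the values of $Q$ at $N$ points of the graph. Hence (A8) holds on the span of the corresponding right singular vectors, and $g$ is full. ∎

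### Proof of Theorem 4 and of the lower bound in Theorem 1

We show that (A8) holds on all of $\mathcal Q_J$. The existence of smooth curves on which polynomials cannot be this small is due to Diederich & Fornæss (1982), who constructed a smooth curve that is not pluripolar. Coman et al. (2005) showed that graphs of Gevrey index below two are pluripolar. The argument here is self-contained.

Put $\mu=\log B/\log(M-1)$. For every $r\ge1$,

$$\sum_l\omega_lB^{lr}\le\sup_{t>0}t^{\mu r}e^{-t}\le C^r(r!)^\mu.$$

Thus $\gamma$ has Gevrey index $\sigma'+\mu\le\sigma$.

Let all the $\xi_l$ and $\zeta_l$ be independent, and uniform on $\{0,1\}$ and $\{0,\dots,M-1\}$ respectively. Define

$$Z_1=\sum_l2M\xi_lB^{-l},\qquad Z_2=\sum_l2\zeta_lB^{-l},\qquad Z_3=\sum_l\omega_l\zeta_l.$$

The $l$th digit of $Z_1+Z_2\in[0,1]$ in base $B$ is $2(M\xi_l+\zeta_l)$. Hence $\gamma(Z_1+Z_2)=Z_3$, which does not depend on the $\xi_l$.

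Two values of $Z_3$ whose digits first differ at position $l$ are at least $\omega_l/2$ apart. An open disc of radius $\omega_l/4$ therefore has probability at most $M^{-l}$, and for every $w$,

$$E\log^+\frac1{|Z_3-w|}\le\sum_{l\ge0}M^{-l}\log(4/\omega_{l+1})<\infty.$$

So $Z_3$ is diffuse. The same argument, with separation $MB^{-l}$ and probability $2^{-l}$, shows that $Z_1+t$ is diffuse, uniformly in $t\in[0,1]$.

For nonzero $Q\in\mathcal Q_J$, write

$$\tilde Q(x,u)=Q\{x,g_0(x)+\epsilon u\}=\sum_ix^iq_i(u).$$

This polynomial has degree $O(J)$. Also $|Q|\le e^{CJ}|\tilde Q|$, because the inverse substitution is a fixed polynomial map. Choose $i$ with $|q_i|=|\tilde Q|$. Apply (A7) first to $Z_1+Z_2$ given the $\zeta_l$, and then to $Z_3$. This gives

$$E\log|\tilde Q(Z_1+Z_2,Z_3)|\ge E\log|q_i(Z_3)|-CJ\ge\log|\tilde Q|-C'J.$$

The left-hand side is at most $\log\sup_x|Q(x,g(x))|$. Hence $g$ is full, which proves Theorem 4. Taking $g_0=(a+b)/2$ and $\epsilon$ small gives the lower bound in Theorem 1. ∎

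### Proof of the lower bounds in Theorem 2

Let $v_0=\max g=g(x_0)$. Let $U$ be a law on the graph of $g$ under which $v$ is uniform on $[\min g,v_0)$; for example, take $x=\min\{x':g(x')=v\}$. Put $\eta=n^{-1/8}$. Let $G_0$ give mass $1-\eta$ to the point $(x_0,v_0)$ and distribute the remaining mass according to $U$.

For a polynomial $q(v)$ of degree at most $J$, let $h$ equal zero at $(x_0,v_0)$ and $q/\eta$ elsewhere. Write $u[q]=u_h=\int p_{x,v}\,q(v)\,dU$. A uniform variable is diffuse, so (A7) and Jensen's inequality give $\int q^2dU\ge e^{-CJ}|q|^2$. Lemma A4 then yields

$$\|u[q]\|\ge e^{-CJ}|q|. \tag{A11}$$

Since $f_0\ge p_{x_0,v_0}/2$, and $v\le v_0$ under $U$, both $\int f_U^2/f_0\,d\lambda$ and $\int f_U^4/f_0^3\,d\lambda$ are bounded. Moreover, $|u[q]|\le e^{CJ}|q|f_U$ and $|\delta_0-v_0|\le b\eta f_U/f_0$. Together with (A11), these bounds give, for some constant $C_3$,

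$$\|h\|_\infty\le\eta^{-1}e^{C_3J}\|u[q]\|,\qquad\|(\delta_0-v_0)u[q]\|\le\eta e^{C_3J}\|u[q]\|. \tag{A12}$$

Take $J=\lfloor L/(16C_3)\rfloor$.

Put $e_j=u[(v-v_0)^j]$ for $0\le j\le J$. These functions are linearly independent by (A11), and $T-v_0$ maps $e_j$ to $e_{j+1}$ for $j<J$. The product of the singular values of $T-v_0$ on the span of $e_0,\dots,e_{J-1}$ is a ratio of volumes. With $\mathcal E$ the span of $e_1,\dots,e_{J-1}$, this ratio equals

$$\frac{{\rm dist}(e_J,\mathcal E)}{{\rm dist}(e_0,\mathcal E)}\ge e^{-CJ}.$$

Here the numerator is bounded below by applying (A11) to monic polynomials, and the denominator is at most $\|f_U\|\le C$. By (A2), every singular value is at most $C$. At least $J/2$ of them therefore exceed a positive constant $c$.

On the span of the corresponding singular vectors, (A12) gives

$$\|Tu-\delta_0u\|\ge(c-n^{-1/16})\|u\|,\qquad\|h\|_\infty\le n^{3/16}\|u\|.$$

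After imposing $\int q\,dU=0$, we have (A5) on a space of dimension at least $J/2-1$. Lemma A3 proves part (ii). Applying part (ii) to a nonconstant linear function gives the lower bound in part (iii). ∎
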